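# Bandit Submodular Minimization under Targeted Corruption: The Optimal Exponent for Every $\ell_p$ Attack Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online submodular minimization with bandit feedback when an attacker sees the chosen set and then alters the observed cost. The player knows a bound $C$ on the $\ell_p$ norm of the alterations. With $n$ elements and $T$ rounds, we obtain regret
$$\tilde O\big(n^{5/4}\sqrt T+n^{\alpha(p)}\,C\,T^{1-1/p}\big),\qquad \alpha(p)=\max\Big\{\frac23,\ \frac12+\frac1{2p}\Big\}.$$
The bound holds for every $p\in[1,\infty]$ in the stochastic environment and for every $p\ge2$ in the adversarial environment. The exponent $\alpha(p)$ is optimal for all $p$: a lower bound matches the second term up to logarithmic factors when $n\le T\le e^{cn}$ and $C\le T^{1/p}n^{-3/2}$, where $c>0$ is an absolute constant. The upper bounds are information-theoretic, and the algorithms are not computationally efficient.

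## 1. Introduction

The subject of this paper is *online submodular minimization* from bandit feedback that has been tampered with. In each of $T$ rounds, a player selects $X_t\subseteq[n]$ and pays $f_t(X_t)$, where $f_t:2^{[n]}\to[0,1]$ is submodular. Performance is measured by the regret
$$R_T=\max_{X^*\subseteq[n]}\mathbf E\Big[\sum_{t=1}^T\big(f_t(X_t)-f_t(X^*)\big)\Big].\tag{1}$$
The player does not see $f_t(X_t)$ itself. It sees a number that an attacker chooses after looking at $X_t$.

**Previous studies** Hazan & Kale (2012) introduced the problem without corruption and proved an $O(nT^{2/3})$ bound. Applied to the Lovász extension, recent methods for bandit convex optimization give $\tilde O(n^{3/2}\sqrt T)$ (Fokkema et al., 2024; Bakhtiari et al., 2026).

Ito (2022) gave corruption-robust algorithms under two restrictions: the corruption is fixed before the action is chosen, and the corrupted function is still submodular. That paper leaves aside *targeted* corruption, which may depend on the action. It closes by asking whether submodular costs are any harder than linear costs.

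**Motivations** Under those two restrictions, a corrupted environment is still a valid adversarial environment, so the regret stays sublinear however large the corruption is. An attacker has no reason to respect either restriction, and neither does a modelling error.

Without the restrictions, small errors in the feedback can cause much larger losses. For linear bandits in dimension $n$, the amplification factor is $n$ when the total corruption is bounded (Bogunovic et al., 2021; He et al., 2022). It is about $\sqrt n$ when each single corruption is bounded (Lattimore et al., 2020). For general convex functions it is about $n$ even in the latter case (Risteski & Li, 2016). We ask where submodular functions lie.

**Contributions** We determine the exponent of the amplification factor for every $\ell_p$ budget, assuming that the budget is known. Table 1 summarizes the result.

*Table 1. The coefficient of $CT^{1-1/p}$ in the regret, up to logarithmic factors. The upper bounds have an additional $\tilde O(n^{5/4}\sqrt T)$ term. The lower bounds hold in the range of Theorem 5.1.*

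| Budget | Upper bound | Models covered | Lower bound |
|---|---|---|---|
| $p=1$ | $n$ | Stochastic | $n$ |
| $1<p<2$ | $n^{1/2+1/(2p)}$ | Stochastic | $n^{1/2+1/(2p)}$ |
| $2\le p\le3$ | $n^{1/2+1/(2p)}$ | Stochastic, adversarial | $n^{1/2+1/(2p)}$ |
| $3\le p\le\infty$ | $n^{2/3}$ | Stochastic, adversarial | $n^{2/3}$ |

There is a phase transition at $p=3$: bounding the third moment of the attack is as useful as bounding every single corruption. For $C=0$, our bound also improves $\tilde O(n^{3/2}\sqrt T)$ to $\tilde O(n^{5/4}\sqrt T)$ for the regret (1), though without computational efficiency. We do not claim that this first term is optimal.

The main tool is Theorem 4.2. For each submodular $f$, it gives a distribution of near-optimal expected cost that exposes every submodular $g$ with a substantially smaller minimum. The distribution comes from the level sets of a Gaussian fitted to the Lovász extension of $f$. Submodularity allows us to perturb this Gaussian differently in each range of thresholds and then add the resulting inequalities. This step has no counterpart for general convex functions.

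## 2. Related Work

Oblivious corruption in bandits was introduced by Lykouris et al. (2018), and targeted attacks by Jun et al. (2018). Liu et al. (2024) compare the two models and several budgets for linear bandits. Di & Gu (2026) treat targeted corruption of adversarial linear bandits.

For offline submodular minimization with an oracle of error $\delta$, the analysis of El Halabi & Jegelka (2020) gives accuracy $O(n\delta)$, as is known for convex functions (Belloni et al., 2015). Ito (2019) studies unbiased noise. Rajaraman & Han (2026) separate convex from linear bandits in the absence of corruption.

Several of our ingredients come from earlier work.

- Gaussians whose precision matrix tracks an expected Hessian appear in variational inference (Opper & Archambeau, 2009) and in convex bandits (Fokkema et al., 2024; Bakhtiari et al., 2026).
- The passage from exploration distributions to regret bounds by minimax duality follows Bubeck et al. (2015), Lattimore (2020), Lattimore & György (2021) and Foster et al. (2022).
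- Our lower bounds hide a set by flattening a submodular function, as do Feige et al. (2011) and Svitkina & Fleischer (2011).
- Instances with about $n^{1/3}$ layers occur in the parallel lower bound of Chakrabarty et al. (2021).

## 3. Problem Setting

Let $\mathcal S$ be the set of submodular functions $2^{[n]}\to[0,1]$. It is convex and compact. In round $t$, the environment chooses $f_t\in\mathcal S$ and the player chooses $X_t$ without seeing it. An attacker then chooses $z_t\in[0,1]$, and the player observes only $z_t$. The attacker knows $f_t$, $X_t$ and the past, but not the player's other private randomness in this round.

**Targeted corruption** Put $c_t=|z_t-f_t(X_t)|$. We assume that
$$\|(c_1,\dots,c_T)\|_p\le C\quad\text{almost surely}.$$
The player knows $n$, $T\ge2$, $p\in[1,\infty]$ and $C$. The observations need not be consistent with any submodular function. Replacing $f_t(X_t)$ by $z_t$ in (1) would change the regret by at most $CT^{1-1/p}$.

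**Stochastic model** The functions $f_t$ are i.i.d. with mean $\bar f$. We call $\bar f(X)-\min\bar f$ the *excess* of $X$.

**Adversarial model** Each $f_t\in\mathcal S$ may depend arbitrarily on the earlier rounds.

We write $N=n+2$. The symbols $K,K_0,K_1,\dots$ denote absolute constants, and $\lesssim$ hides an absolute constant. The notation $\tilde O$ also hides a fixed power of $\log(nT)$.

## 4. Proposed Algorithms

### 4.1. Preliminary

**Lovász extension** Let $k:2^V\to\mathbb R$ satisfy $k(\emptyset)=k(V)=0$. For $x\in\mathbb R^V$ and an interval $J$, define
$$H_u(x)=\{i:x_i\ge u\},\qquad \tilde k_J(x)=\int_Jk(H_u(x))\,du,\qquad \tilde k=\tilde k_{\mathbb R}.$$
These functions are Lipschitz. If the coordinates of $x$ are distinct and $S_i=\{j:x_j>x_i\}$, then
$$\partial_i\tilde k(x)=k(S_i\cup\{i\})-k(S_i).\tag{2}$$
Also $\partial_i\tilde k_J(x)=\mathbf 1[x_i\in J]\,\partial_i\tilde k(x)$ almost everywhere. The function $\tilde k$ is positively homogeneous and invariant under adding a constant to all coordinates. It is convex when $k$ is submodular (Lovász, 1983).

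**Exponential weights** The following fact is Theorem 3.2 of Cesa-Bianchi & Lugosi (2006), applied to the squared loss with one expert for each set.

**Lemma 4.1.** *Let $y_t\in[0,1]^{2^{[n]}}$ and $z_t\in[0,1]$. Let $q_1$ be uniform and $q_{t+1}(Y)\propto q_t(Y)e^{-(z_t-y_t(Y))^2/2}$. Then, for every $Y$,*
$$\sum_{t=1}^T\big[(z_t-\langle q_t,y_t\rangle)^2-(z_t-y_t(Y))^2\big]\le2n.$$

### 4.2. A robust exploration distribution

For an accuracy $\varepsilon\in(0,1]$, define
$$\psi(x)=\min\Big\{\frac{N^{3/2}x^2}{\varepsilon},\frac{N^2|x|^3}{\varepsilon^2}\Big\},\quad \bar\psi(x)=\min\{\psi(x),N|x|\},\quad \Phi_p(x)=\frac{N^{(p+1)/2}|x|^p}{\varepsilon^{p-1}}.$$
With $s=\sqrt N|x|/\varepsilon$, these equal $\varepsilon\sqrt N$ times $\min\{s^2,s^3\}$, $\min\{s,s^3\}$ and $s^p$, respectively. Hence
$$\psi\le\Phi_p\ \ (2\le p\le3),\qquad \bar\psi\le\Phi_p\ \ (1\le p\le3).\tag{3}$$

**Theorem 4.2.** *Let $f\in\mathcal S$, $\varepsilon\in(0,1]$ and $\lambda\ge\log(4N^2/\varepsilon)$. There is a distribution $P$ on $2^{[n]}$ with $\mathbf E_Pf\le\min f+\varepsilon$ such that every $g\in\mathcal S$ satisfies:*

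1. $\min f-\min g\le K\lambda^2\big(\varepsilon+\mathbf E_P\,\psi(g-f)\big)$.
2. *If $\mathbf E_P\,\bar\psi(g-f)\le\varepsilon/(K\lambda)$, then $\min f-\min g\le K\lambda^2\varepsilon$.*

We derive this from a normalized statement, proved in Appendix A.1.

**Proposition 4.3.** *Let $|V|=N\ge3$, $B\ge1$ and $\lambda\ge\log(NB)$. Let $h$ be submodular, with $h(\emptyset)=h(V)=0$ and $1\le h\le B$ elsewhere. There are weights $Q(X)\ge0$, for $X\notin\{\emptyset,V\}$, with $\sum_XQ(X)h(X)\le N$ and the following property.*

*Let $g$ be submodular with $g(\emptyset)=g(V)=0$ and $|g|\le B$, and put $e=g-h$. If a family $\mathcal B$ satisfies $\sum_{X\in\mathcal B}Q(X)|e(X)|\le1/(K\lambda)$, then*
$$-\min g\lesssim\lambda^2\Big(1+\sum_{X\notin\mathcal B}Q(X)\min\big\{\sqrt N\,e(X)^2,\ N|e(X)|^3\big\}\Big).$$

*Proof of Theorem 4.2.* Let $V=\{0,1,\dots,n+1\}$. Consider the arcs $(i,0)$ and $(n+1,i)$ for $i\in[n]$, together with $(n+1,0)$. Let $\mathrm{cut}(X)$ count the arcs leaving $X$. Call $X$ *proper* if $0\in X$ and $n+1\notin X$. Then $\mathrm{cut}$ vanishes exactly on $\emptyset$, $V$ and the proper sets.

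For $k\in\{f,g\}$, define
$$k'(X)=\mathbf 1[X\text{ is proper}]\,\frac{k(X\cap[n])-\min f+\varepsilon}{\varepsilon}+\frac2\varepsilon\,\mathrm{cut}(X).$$
The second differences of the first term are nonpositive for pairs inside $[n]$, and at most $1/\varepsilon$ for other pairs. Each other pair is joined by an arc, which contributes $-2/\varepsilon$. So $k'$ is submodular.

Apply Proposition 4.3 with $h=f'$ and $B=4N/\varepsilon$. Give each $X\subseteq[n]$ probability $Q(X\cup\{0\})/N$, and put the remaining mass on a minimizer of $f$. Since $h\ge1$ and $\sum Qh\le N$, this defines a distribution $P$ with $\mathbf E_Pf\le\min f+\varepsilon$.

The difference $g'-f'$ equals $(g-f)/\varepsilon$ on proper sets and vanishes elsewhere. Also $-\min g'\ge(\min f-\min g)/\varepsilon-1$. Part 1 follows with $\mathcal B=\emptyset$. Part 2 follows by letting $\mathcal B$ consist of the proper sets on which $N|g-f|<\psi(g-f)$. In both cases we enlarge $K$ if necessary. □

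### 4.3. Algorithm for the adversarial model

In each round, the algorithm solves an auxiliary zero-sum game. The player's move is a set $X$ and a vector $y\in[0,1]^{2^{[n]}}$. The entry $y(Y)$ predicts the observation under the hypothesis that $Y$ is the comparator.

The opponent's move is a triple $(g,o,Y)$ from a set $\mathcal W$. Here $g\in\mathcal S$ is the mean cost, $o:2^{[n]}\to[0,1]$ is the mean observation, and $Y\subseteq[n]$ is the comparator. We use two versions.

- **(A)** $p\in[2,3]$, $\mathcal W$ contains all triples, and $\Lambda=K_1\lambda^2$.
- **(B)** $p\in[1,2]$, and a set $X_0$ and a number $\rho\in[\varepsilon,1]$ are given. $\mathcal W$ contains the triples with $g(X_0)-g(Y)\le\rho$, and $\Lambda=K_1\lambda\rho/\varepsilon$.

Put $\Gamma=8\Lambda N^{3/2}/\varepsilon$. Given a distribution $q$ on $2^{[n]}$, the player pays
$$\mathcal L_q=g(X)-g(Y)-64\Lambda\,\Phi_p\big(o(X)-g(X)\big)-\Gamma\big[(o(X)-\langle q,y\rangle)^2-(o(X)-y(Y))^2\big].$$

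> **Algorithm 1**
>
> **Require:** $T$, $\varepsilon$, $\lambda\ge\log(4N^2/\varepsilon)$, and version (A) or (B).
>
> 1. Let $q_1$ be uniform on $2^{[n]}$.
> 2. For $t=1,\dots,T$:
>    - Draw $(X_t,y_t)$ from a minimax mixed strategy for $\mathcal L_{q_t}$.
>    - Play $X_t$, observe $z_t$, and update $q_t$ as in Lemma 4.1.

**Theorem 4.4.** *In the adversarial model, for every $p\in[2,\infty]$, there is an algorithm with*
$$R_T=\tilde O\big(n^{5/4}\sqrt T+n^{\alpha(p)}CT^{1-1/p}\big).$$

The proof uses the following bound on the value of the game, proved in Appendix A.2.

**Lemma 4.5.** *If $K_1$ is large enough, then in both versions and for every $q$, the player has a mixed strategy with $\mathbf E\,\mathcal L_q\le K_1\lambda^2\varepsilon$ against every triple in $\mathcal W$.*

Summing this bound over the rounds gives the next proposition.

**Proposition 4.6.** *Fix $X^*$, and let $g_t$ be the conditional mean of $f_t$ given the past. In version (B), assume that $g_t(X_0)-g_t(X^*)\le\rho$ for all $t$. Then Algorithm 1 satisfies*
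$$\mathbf E\sum_{t=1}^T\big(f_t(X_t)-f_t(X^*)\big)\le K_1\lambda^2\varepsilon T+64\Lambda\Big(\frac{N^{5/2}}\varepsilon+\frac{N^{(p+1)/2}C^p}{\varepsilon^{p-1}}\Big).$$

*Proof.* Let $o_t(X)$ be the mean of $z_t$ given the past and $X_t=X$. Apply Lemma 4.5 to $(g_t,o_t,X^*)$, take expectations, and sum over $t$.

By Jensen's inequality, $\mathbf E\,\Phi_p(o_t(X_t)-g_t(X_t))\le\mathbf E\,\Phi_p(c_t)$. These terms sum to at most $\Phi_p(C)$.

The bracket in $\mathcal L_q$ is affine in $o(X)$, and $z_t$ is independent of $y_t$ given the past and $X_t$. We may therefore replace $o_t(X_t)$ by $z_t$ inside the expectation. By Lemma 4.1, the brackets contribute at most $2n\Gamma\le16\Lambda N^{5/2}/\varepsilon$. □

*Proof of Theorem 4.4.* Let $p\in[2,3]$ and set
$$\varepsilon=N^{5/4}T^{-1/2}+N^{\alpha(p)}CT^{-1/p}.$$
If $\varepsilon>1$, the bound $R_T\le T$ suffices. Otherwise, run version (A) with $\lambda=\log(4N^2/\varepsilon)=O(\log(nT))$. Since $p\,\alpha(p)=(p+1)/2$, Proposition 4.6 gives $R_T\lesssim\lambda^2\varepsilon T$.

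For $p>3$, use the case $p=3$ with the bound $\|c\|_3\le CT^{1/3-1/p}$. □

### 4.4. Algorithm for the stochastic model

For $p<2$, the attacker can afford a few very large corruptions, so we need the linear growth of $\bar\psi$. Version (B) provides it, but needs a good set $X_0$ to start from. We maintain such a set and halve its excess in each epoch.

Let $\lambda=K_2\log(nT)$ and $M=\lceil2\log_2T\rceil$. Define
$$\rho_k=2^{-k},\qquad \varepsilon_k=\frac{\rho_k}{16K_1\lambda^2},\qquad T_k=\Big\lceil K_3\lambda^5\Big(\frac{N^{5/2}}{\rho_k^2}+\frac{N^{(p+1)/2}C^p}{\rho_k^p}\Big)\Big\rceil.$$

> **Algorithm 2**
>
> **Require:** $n$, $T$, $p\in[1,2]$ and $C$.
>
> 1. Set $X_0=\emptyset$.
> 2. For $k=0,1,\dots$, until the rounds are used up:
>    - Run Algorithm 1(B) $M$ times, each time for $T_k$ rounds with parameters $X_0,\rho_k,\varepsilon_k,\lambda$.
>    - From each run, take the set played in a uniformly random round as a candidate.
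>    - Play each candidate $T_k$ times. Replace $X_0$ by the candidate with the smallest average observation.

**Theorem 4.7.** *In the stochastic model, for $p\in[1,2]$, Algorithm 2 satisfies*
$$R_T=\tilde O\big(n^{5/4}\sqrt T+n^{\alpha(p)}CT^{1-1/p}\big).$$
*Together with Theorem 4.4, this gives the bound for all $p\in[1,\infty]$ in the stochastic model.*

*Proof.* Suppose $1\le S\le T_k$. One of the two summands defining $T_k$ is then at least $S/4$. Solving for $\rho_k$ gives
$$\rho_kS\lesssim\lambda^5\big(N^{5/4}\sqrt S+N^{\alpha(p)}CS^{1-1/p}\big).\tag{4}$$
If $T\le T_0$, then (4) with $k=0$ and $S=T$ proves the theorem.

Otherwise, since $T_k\le4T_{k-1}$, every epoch that starts has $\rho_k^{-2}\le T_k\le4T$. So there are $O(\log T)$ epochs. For large $K_2$, each of them satisfies $\lambda\ge\log(4N^2/\varepsilon_k)$. Excesses are nonnegative, so we may complete the last epoch with additional uncorrupted rounds.

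Suppose that $X_0$ has excess at most $\rho_k$ when epoch $k$ starts. This holds for $k=0$. We have $\Lambda=16K_1^2\lambda^3$, so for large $K_3$, Proposition 4.6 bounds the conditional expected regret of each run by $\rho_kT_k/8$.

Each candidate therefore has conditional expected excess at most $\rho_k/8$. By Markov's inequality, its excess is at most $\rho_k/4$ with conditional probability at least $1/2$. Hence some candidate is this good, except with probability $T^{-2}$.

In the comparison step, the attack moves each average by at most $CT_k^{-1/p}\le\rho_k/16$. By Hoeffding's inequality, all sampling errors are at most $\rho_k/16$, except with probability $T^{-2}$. The new $X_0$ then has excess at most $\rho_k/4+2\cdot\rho_k/8=\rho_{k+1}$.

The expected regret of the epoch, including the comparison step, is at most $M\rho_kT_k/4$. Bound this by (4) with $S=T_k\le4T$ and sum over the epochs. The failure events add $O(1)$. □

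## 5. Lower Bounds

The following theorem shows that $\alpha(p)$ cannot be reduced, even when the cost function is fixed and there is no noise.

**Theorem 5.1.** *There is an absolute constant $c>0$ such that the following holds. Let $p\in[1,\infty]$, $n\le T\le e^{cn}$ and $0\le C\le T^{1/p}n^{-3/2}$. For every algorithm, there are $f\in\mathcal S$ and an attacker with $\ell_p$ budget $C$ such that, when $f_t=f$ for all $t$,*
$$R_T\ge c\Big(\frac n{\log T}\Big)^{\alpha(p)}C\,T^{1-1/p}.$$

The proof, in Appendix A.3, uses two instances. In the first, all informative sets are expensive. The player can afford few of them, so the attacker needs to corrupt only a few rounds. This gives the exponent $1/2+1/(2p)$.

In the second instance, the information is spread over about $n^{1/3}$ layers, and a tiny corruption in every round erases it. This gives the exponent $2/3$. The two exponents cross at $p=3$.

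## 6. Conclusions and Open Questions

We have determined the exponent of the dimension in the cost of targeted corruption for bandit submodular minimization, for every known $\ell_p$ budget. Three questions remain. The first is whether the bounds can be attained in polynomial time. The second is whether the bound of Theorem 4.7 extends to the adversarial model for $p<2$. The third is how far the first term can be reduced towards the $\Omega(n\sqrt T)$ lower bound (see Ito, 2022) while the corruption term stays optimal.

## References

Bakhtiari, A., Jamieson, K., Lattimore, T., and Ratliff, L. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

Belloni, A., Liang, T., Narayanan, H., and Rakhlin, A. Escaping the local minima via simulated annealing: Optimization of approximately convex functions. In *COLT*, 2015.

Bogunovic, I., Losalka, A., Krause, A., and Scarlett, J. Stochastic linear bandits robust to adversarial attacks. In *AISTATS*, 2021.

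Bubeck, S., Dekel, O., Koren, T., and Peres, Y. Bandit convex optimization: $\sqrt T$ regret in one dimension. In *COLT*, 2015.

Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Chakrabarty, D., Chen, Y., and Khanna, S. A polynomial lower bound on the number of rounds for parallel submodular function minimization. In *FOCS*, 2021.

Di, Q. and Gu, Q. Nearly minimax optimal regret for adversarial linear bandits with strong corruptions. arXiv:2610.38243, 2026.

El Halabi, M. and Jegelka, S. Optimal approximation for unconstrained non-submodular minimization. In *ICML*, 2020.

Feige, U., Mirrokni, V., and Vondrák, J. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40(4), 2011.

Fokkema, H., van der Hoeven, D., Lattimore, T., and Mayo, J. J. Online Newton method for bandit convex optimisation. In *COLT*, 2024.

Foster, D. J., Rakhlin, A., Sekhari, A., and Sridharan, K. On the complexity of adversarial decision making. In *NeurIPS*, 2022.

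Hazan, E. and Kale, S. Online submodular minimization. *Journal of Machine Learning Research*, 13, 2012.

He, J., Zhou, D., Zhang, T., and Gu, Q. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. In *NeurIPS*, 2022.

Ito, S. Submodular function minimization with noisy evaluation oracle. In *NeurIPS*, 2019.

Ito, S. Revisiting online submodular minimization: Gap-dependent regret bounds, best of both worlds and adversarial robustness. In *ICML*, 2022.

Jun, K.-S., Li, L., Ma, Y., and Zhu, X. Adversarial attacks on stochastic bandits. In *NeurIPS*, 2018.

Lattimore, T. Improved regret for zeroth-order adversarial bandit convex optimisation. *Mathematical Statistics and Learning*, 2020.

Lattimore, T. and György, A. Mirror descent and the information ratio. In *COLT*, 2021.

Lattimore, T., Szepesvári, C., and Weisz, G. Learning with good feature representations in bandits and in RL with a generative model. In *ICML*, 2020.

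Liu, H., Tajdini, A., Wagenmaker, A., and Wei, C.-Y. Corruption-robust linear bandits: Minimax optimality and gap-dependent misspecification. arXiv:2410.07533, 2024.

Lovász, L. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer, 1983.

Lykouris, T., Mirrokni, V., and Paes Leme, R. Stochastic bandits robust to adversarial corruptions. In *STOC*, 2018.

Nualart, D. *The Malliavin Calculus and Related Topics*. Springer, second edition, 2006.

Opper, M. and Archambeau, C. The variational Gaussian approximation revisited. *Neural Computation*, 21(3), 2009.

Rajaraman, N. and Han, Y. The price of hidden curvature: Improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.

Risteski, A. and Li, Y. Algorithms and matching lower bounds for approximately-convex optimization. In *NeurIPS*, 2016.

Schrijver, A. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B*, 80(2), 2000.

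Svitkina, Z. and Fleischer, L. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40(6), 2011.

## A. Omitted Proofs

### A.1. Proof of Proposition 4.3

Put $\ell=K_0\sqrt\lambda$. Call a quantity *negligible* if it is $O((NB)^{10}e^{-\ell^2/8})$. We fix $K_0$ so large that each negligible quantity below is at most $1/(4\ell N^4)$. We then take $K\ge12K_0^2$.

**Step 1: The Gaussian.** For $\mu\in\mathbb R^V$ and $u\in\mathbb R$, let $D_k(u)$ be the $k$-th smallest of the distances $|\mu_j-u|$. Define the local radius
$$r_\mu(u)=\min_{1\le k\le N}\max\{D_k(u),\ N/\sqrt k\}.$$
It is $1$-Lipschitz in $u$ and continuous in $\mu$. It satisfies $r_\mu\ge\sqrt N$ and $r_\mu(\mu_i)\le N$. Writing $r=r_\mu(u)$, we have
$$\#\{j:|\mu_j-u|<r\}\le N^2/r^2\le\#\{j:|\mu_j-u|\le r\}.\tag{5}$$
Indeed, if the left count is $k\ge1$, then $D_k(u)<r$, which forces $N/\sqrt k\ge r$. The right inequality follows by considering a minimizing $k$.

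Set $\kappa_i(\mu)=(1000\,\ell/r_\mu(\mu_i))^2$. For a positive vector $\kappa$ and a standard Gaussian vector $\xi$, consider
$$\mathcal J_\kappa(\mu,R)=\mathbf E\,\tilde h(\mu+R\xi)+\tfrac12\operatorname{tr}\big(\operatorname{diag}(\kappa)R^2\big)-\log\det R,$$
over $\sum_i\mu_i=0$ and symmetric $R\succ0$. This function is convex. Its sublevel sets are compact, locally uniformly in $\kappa$, because
$$\mathbf E\,\tilde h(\mu+R\xi)\ge\tilde h(\mu)\ge\max_i\mu_i-\min_i\mu_i.$$
At a minimizer, differentiating along $(s\mu,sR)$ at $s=1$ gives
$$\mathbf E\,\tilde h(\mu+R\xi)+\operatorname{tr}\big(\operatorname{diag}(\kappa)R^2\big)=N.\tag{6}$$
In particular, $\|\mu\|_\infty\le N$.

Map each $\mu'$ in the compact convex set $\{\sum_i\mu'_i=0,\ \|\mu'\|_\infty\le N\}$ to the set of $\mu$-components of minimizers of $\mathcal J_{\kappa(\mu')}$. This correspondence has nonempty convex values in the same set, and its graph is closed. Kakutani's theorem gives a pair $(\mu,R)$ that minimizes $\mathcal J_{\kappa(\mu)}$.

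Fix this pair. Write $r=r_\mu$, $\kappa=\kappa(\mu)$, $\Sigma=R^2$, $A=\Sigma^{-1}$ and $x\sim\mathcal N(\mu,\Sigma)$. From now on, $\|v\|^2$ means $v^\top Av$.

Let $H$ be the Hessian of $\mathbf E\,\tilde h(x)$ with respect to the mean. The gradient of $\mathbf E\,\tilde h(x)$ with respect to $\Sigma$ is $H/2$, and the coordinates of $\nabla\tilde h$ sum to zero. The optimality conditions are therefore
$$\mathbf E\,\nabla\tilde h(x)=0,\qquad A=H+\operatorname{diag}(\kappa).\tag{7}$$
Since $H\succeq0$, the standard deviation of $x_i$ is at most $r(\mu_i)/(1000\,\ell)$.

Define
$$Q(X)=\mathbf E\int\mathbf 1[H_u(x)=X]\,du.$$
By (6), $\sum_XQ(X)h(X)=\mathbf E\,\tilde h(x)\le N$.

**Step 2: The Hessian is a Laplacian with short edges.** For $i\ne j$, put $w_{ij}=-H_{ij}$, and let $\sigma_{ij}$ be the standard deviation of $x_i-x_j$. By (2), when only $x_j$ increases, $\partial_i\tilde h$ changes only as $x_j$ passes $x_i$. It then drops by an amount in $[0,2B]$. Thus $w_{ij}$ is nonnegative and at most $2B$ times the density of $x_i-x_j$ at zero:
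$$0\le w_{ij}\le\frac B{\sigma_{ij}}\exp\Big(-\frac{(\mu_i-\mu_j)^2}{2\sigma_{ij}^2}\Big).\tag{8}$$
Translation invariance gives $H\mathbf 1=0$. Hence $v^\top Hv=\sum_{i<j}w_{ij}(v_i-v_j)^2$.

Call a pair *far* if $|\mu_i-\mu_j|>\ell\sigma_{ij}$. By (8), $w_{ij}|\mu_i-\mu_j|$ is negligible for far pairs.

For $U\subseteq V$, let $H_U$ be the Laplacian of the edges inside $U$. It has rank at most $|U|$, and $0\preceq H_U\preceq A$. So
$$\sum_{i<j\in U}w_{ij}\sigma_{ij}^2=\operatorname{tr}(H_U\Sigma)\le|U|.$$
We have $\mathbf E(x_i-x_j)^2=\sigma_{ij}^2+(\mu_i-\mu_j)^2$. Treating the far pairs separately, we obtain
$$\sum_{i<j\in U}w_{ij}\,\mathbf E(x_i-x_j)^2\lesssim\ell^2|U|.\tag{9}$$

**Step 3: Windows.** Let $\eta(u)=100\int_0^u dv/r(v)$, which is an increasing bijection of $\mathbb R$. For $a\in\mathbb Z$, define
$$u_a=\eta^{-1}(a),\qquad r_a=r(u_a),\qquad m_a=N^2/r_a^2\le N,$$
$$\chi_a(u)=(1-|\eta(u)-a|)_+,\qquad J_a=\{u:|\eta(u)-a|\le2\},\qquad U_a=\{i:\mu_i\in J_a\}.$$
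The functions $\chi_a$ sum to one, and each point lies in at most five of the intervals $J_a$.

Since $r$ is $1$-Lipschitz, $\log r$ is $(1/100)$-Lipschitz as a function of $\eta$. So $r/r_a\in[e^{-0.02},e^{0.02}]$ on $J_a$. This has three consequences.

- $J_a$ lies within distance $r_a/40$ of $u_a$. By (5), $|U_a|\le m_a$.
- $\chi_a$ is $(200/r_a)$-Lipschitz, and its support is at distance at least $r_a/200$ from the complement of $J_a$.
- $u_{a+1}-u_a\ge r_a/200$.

Call $a$ *active* if $\chi_a(\mu_i)>0$ for some $i$. In that case $m_a\ge1$, so $r_a\le N$. All sums over $a$ below range over active windows.

Fix $j$ and a dyadic range of values of $r_a$. By the third consequence, only $O(1)$ windows in that range satisfy $|u_a-\mu_j|\le r_a$. There are $O(\log N)$ such ranges. The right inequality of (5) therefore gives
$$\sum_am_a\lesssim N\lambda.\tag{10}$$

Fix an active $a$, and let $z_i=\chi_a(\mu_i)$. We claim that
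$$\|z\|\lesssim\ell\sqrt{m_a}/r_a=\ell\,m_a/N.\tag{11}$$
First, $\sum_i\kappa_iz_i^2\lesssim\ell^2m_a/r_a^2$. Second, the edges inside $U_a$ contribute $O(\ell^2m_a/r_a^2)$ to $z^\top Hz$, by (9) and the Lipschitz bound on $\chi_a$.

Any other contributing edge has $z_i>0$ and $j\notin U_a$. Then $D=|\mu_i-\mu_j|\ge r_a/200$, and
$$\sigma_{ij}\le\frac{r(\mu_i)+r(\mu_j)}{1000\,\ell}\le\frac{4r_a+D}{1000\,\ell}<\frac D\ell.$$
These edges are far, so their total contribution is negligible. This proves (11).

The bound on the standard deviation of $x_i$ also shows that $\Pr[x_i\notin J_a]$ is negligible whenever $z_i>0$.

**Step 4: A separate tilt for each window.** Let $Y$ minimize $g$. For $i\in Y$, with $S_i$ as in (2), put
$$\beta_i=g\big((S_i\cap Y)\cup\{i\}\big)-g(S_i\cap Y).$$
These random variables depend only on $(x_j)_{j\in Y}$, and they sum to $g(Y)$. By submodularity, $\beta_i\ge\partial_i\tilde g(x)$. We can write
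$$g(Y)=\sum_aL_a,\qquad L_a=\mathbf E\sum_{i\in Y}\chi_a(\mu_i)\beta_i.$$

Fix $a$, and write $z=c+d$, where $c$ is supported on $Y$ and $d$ on $V\setminus Y$. If $c=0$, then $L_a=0$, so assume that $c\ne0$. If $d=0$, set $\omega=1$. Otherwise set
$$\zeta=-\frac{d^\top A(x-\mu)}{\|d\|},\qquad \omega=1+\max\{-1,\min\{1,\zeta/\ell\}\}.$$
The variable $\zeta$ is standard normal, and $\operatorname{Cov}(x_j,\zeta)=-d_j/\|d\|=0$ for $j\in Y$. So $\omega\in[0,2]$ has mean one and is independent of all the $\beta_i$.

Split $e=e'+e''$, where $e''=e\,\mathbf 1_{\mathcal B}$. Then
$$L_a=\mathbf E\Big[\omega\sum_{i\in Y}c_i\beta_i\Big]\ge\mathbf E\,\omega\langle c,\nabla\tilde h\rangle+\mathbf E\,\omega\langle c,\nabla\tilde e'\rangle+\mathbf E\,\omega\langle c,\nabla\tilde e''\rangle.\tag{12}$$

We first bound the term with $h$. Suppose that $d\ne0$. Replacing $\omega$ by $1+\zeta/\ell$ changes this term negligibly. Differentiating the Gaussian density in its mean gives $\mathbf E[\zeta\,\nabla\tilde h]=-Hd/\|d\|$. Since $c$ and $d$ have disjoint supports, (7) gives
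$$-\frac{c^\top Hd}{\|d\|}=\frac{\|d\|^2-z^\top Ad}{\|d\|}\ge\|d\|-\|z\|\ge\|c\|-2\|z\|.$$
Combining this with $\mathbf E\,\nabla\tilde h=0$ and (11), we get
$$\mathbf E\,\omega\langle c,\nabla\tilde h\rangle\ge\|c\|/\ell-O(m_a/N).\tag{13}$$
This also holds when $d=0$, since then $c=z$ and the left side vanishes.

**Step 5: The error terms.** For a Lipschitz vector field $v$, put $\delta(v)=v^\top A(x-\mu)-\operatorname{div}v$. For Lipschitz $F$, Gaussian integration by parts gives
$$\mathbf E\langle v,\nabla F\rangle=\mathbf E[F\,\delta(v)],\qquad \mathbf E\,\delta(v)^2=\mathbf E\|v\|^2+\mathbf E\operatorname{tr}\big((\mathrm Dv)^2\big),\tag{14}$$
where $\mathrm Dv$ is the Jacobian (see Nualart, 2006, Section 1.3).

We have $\delta(\omega v)=\omega\,\delta(v)-\langle\nabla\omega,v\rangle$ and $|\langle\nabla\omega,v\rangle|\le\|v\|$. Hence, for bounded Lipschitz $v$,
$$\big|\mathbf E\,\omega\langle v,\nabla F\rangle\big|\le\mathbf E\big[|F|\,(2|\delta(v)|+\|v\|)\big].\tag{15}$$

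*The term with $e''$.* Apply (15) with $v=c$. The variable $\delta(c)/\|c\|$ is standard normal. Also $|\tilde e''(x)|\le4B\|x\|_\infty$, and $\|x\|_\infty$ has second moment $O(N^3)$. By the Cauchy–Schwarz inequality, the event $|\delta(c)|>\ell\|c\|$ contributes $\|c\|$ times a negligible quantity.

By assumption, $\mathbf E|\tilde e''|\le\sum_{X\in\mathcal B}Q(X)|e(X)|\le1/(K\lambda)$. Therefore
$$\big|\mathbf E\,\omega\langle c,\nabla\tilde e''\rangle\big|\le\|c\|\Big(\frac{3\ell}{K\lambda}+\frac1{4\ell}\Big)\le\frac{\|c\|}{2\ell}.\tag{16}$$

*The term with $e'$.* By the last sentence of Step 3, replacing $\tilde e'$ by $\tilde e'_{J_a}$ has negligible cost. Put
$$E_a=\mathbf E\int_{J_a}e'(H_u(x))^2\,du,\qquad b=\frac{\ell\sqrt{m_a}}{\|c\|}.$$
We subdivide the window at scale $b$. For $k\in\mathbb Z$, let
$$\varphi_k(u)=(1-|u/b-k|)_+,\qquad v_k(x)=\big(c_i\varphi_k(x_i)\big)_{i\in V},\qquad F_k=\tilde e'_{J_a\cap\operatorname{supp}\varphi_k}.$$
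Then $\langle c,\nabla\tilde e'_{J_a}\rangle=\sum_k\langle v_k,\nabla F_k\rangle$ almost everywhere. The supports have length $2b$ and cover almost every point twice, so
$$\sum_k\mathbf E\,F_k^2\le4bE_a.$$

The curve $u\mapsto(\varphi_k(u))_k$ stays in the Euclidean unit ball and is $(\sqrt2/b)$-Lipschitz. Thus
$$\sum_k\big(c_i\varphi_k(x_i)-c_j\varphi_k(x_j)\big)^2\le2(c_i-c_j)^2+\frac4{b^2}\min\{c_i,c_j\}^2(x_i-x_j)^2.$$
The vector $c$ is supported on $U_a$ and has entries in $[0,1]$. By (7) and (9),
$$\sum_k\mathbf E\|v_k\|^2\lesssim\|c\|^2+\frac{\ell^2m_a}{b^2}=2\|c\|^2.$$
Each $\mathrm Dv_k$ is diagonal, so $\sum_k\operatorname{tr}((\mathrm Dv_k)^2)\le2m_a/b^2\le2\|c\|^2$.

Now (14), (15) and the Cauchy–Schwarz inequality give
$$\big|\mathbf E\,\omega\langle c,\nabla\tilde e'_{J_a}\rangle\big|\lesssim\sqrt{bE_a}\,\|c\|=\big(\ell\sqrt{m_a}\,E_a\|c\|\big)^{1/2}.$$
By the AM–GM inequality, the left side is therefore at most
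$$\frac{\|c\|}{2\ell}+O\big(\ell^2\sqrt{m_a}\,E_a\big).\tag{17}$$

**Step 6: Summing the windows.** Substitute (13), (16) and (17) into (12). The terms in $\|c\|$ cancel, leaving
$$-L_a\lesssim m_a/N+\lambda\sqrt{m_a}\,E_a.$$
For every real $s$,
$$\sqrt{m_a}\,s^2\le m_a^{3/2}/N^2+\min\{\sqrt N\,s^2,\ N|s|^3\}.$$
Indeed, the first term suffices when $|s|\le\sqrt{m_a}/N$. Otherwise $\sqrt{m_a}\le\min\{\sqrt N,N|s|\}$, and the second term suffices.

The interval $J_a$ has length at most $r_a=N/\sqrt{m_a}$, and these intervals overlap at most five times. So
$$\sum_a\sqrt{m_a}\,E_a\le\sum_a\frac{m_a}N+5\sum_{X\notin\mathcal B}Q(X)\min\big\{\sqrt N\,e(X)^2,\ N|e(X)|^3\big\}.$$
Together with (10) and $g(Y)=\sum_aL_a$, this proves the proposition. □

### A.2. Proof of Lemma 4.5

Both move sets are compact, and $\mathcal L_q$ is continuous. By the minimax theorem for mixed strategies, it suffices to respond to an arbitrary prior on $\mathcal W$. Under that prior, define
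$$f=\mathbf E\,g,\qquad g_Y=\mathbf E[g\mid Y],\qquad e_Y=g_Y-f,\qquad \bar o=\mathbf E\,o,\qquad o_Y=\mathbf E[o\mid Y].$$
The functions $f$ and $g_Y$ belong to $\mathcal S$. Let $P$ be the distribution given by Theorem 4.2 for $f$.

Write $\phi=\psi$ in version (A) and $\phi=\bar\psi$ in version (B). We first choose $X$, independently of $(g,o,Y)$, so that
$$\mathbf E[g(X)-g(Y)]\le K_1\lambda^2\varepsilon+\Lambda\,\mathbf E\,\phi(e_Y(X)).\tag{18}$$
Put $D_Y=(\min f-g_Y(Y))_+$. If $X\sim P$, the left side of (18) is at most $\varepsilon+\mathbf E\,D_Y$. In version (A), (18) therefore follows from part 1 of Theorem 4.2.

In version (B), play $X_0$ with probability $\gamma=\varepsilon/(2\rho)\le1/2$, and otherwise draw from $P$. The left side of (18) is then at most $2\varepsilon+\mathbf E\,D_Y$.

The constraint on $\mathcal W$ gives $g_Y(X_0)-g_Y(Y)\le\rho$. Since $|s|\le\varepsilon+\bar\psi(s)$ for all $s$, it follows that
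$$D_Y\le\rho+|e_Y(X_0)|\le\rho+\varepsilon+\bar\psi(e_Y(X_0)).$$
We use this bound when the hypothesis of part 2 of Theorem 4.2 fails for $g_Y$, and part 2 itself otherwise. In both cases,
$$D_Y\le K\lambda^2\varepsilon+\varepsilon+\frac{K\lambda\rho}\varepsilon\,\mathbf E_P\,\bar\psi(e_Y)+\bar\psi(e_Y(X_0)).$$
The law of $X$ dominates $P/2$ and puts mass at least $\gamma$ on $X_0$. This proves (18) for large $K_1$.

Next, put $b_Y=o_Y-g_Y$ and $\bar b=\bar o-f$, so that $e_Y=(o_Y-\bar o)-(b_Y-\bar b)$. The function $\phi$ is even and nondecreasing in $|s|$, and $\phi(2s)\le8\phi(s)$. Hence $\phi(s+s')\le8\phi(s)+8\phi(s')$.

By (3), with all functions evaluated at $X$,
$$\mathbf E\,\phi(e_Y)\le\frac{8N^{3/2}}\varepsilon\,\mathbf E(o_Y-\bar o)^2+8\,\mathbf E\,\Phi_p(b_Y-\bar b).$$
By Jensen's inequality and $p\le3$, we have $\mathbf E\,\Phi_p(b_Y-\bar b)\le8\,\mathbf E\,\Phi_p(o-g)$. Therefore
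$$\Lambda\,\mathbf E\,\phi(e_Y)\le\Gamma\,\mathbf E(o_Y-\bar o)^2+64\Lambda\,\mathbf E\,\Phi_p(o-g).\tag{19}$$

Finally, choose $y(Y)=o_Y(X)$, with arbitrary values for sets $Y$ of prior probability zero. The number $\langle q,y\rangle$ is determined by $X$. The bracket in $\mathcal L_q$ therefore has expectation
$$\mathbf E\big(o_Y(X)-\langle q,y\rangle\big)^2\ge\mathbf E\big(o_Y(X)-\bar o(X)\big)^2.$$
Combining this with (18) and (19) gives $\mathbf E\,\mathcal L_q\le K_1\lambda^2\varepsilon$. □

### A.3. Proof of Theorem 5.1

Both instances use the following building block.

**Lemma A.1.** *Let $W\subset U$ have density $r=|W|/|U|\in(0,1)$, and let $0<\tau\le r(1-r)$. For $Z\subseteq U$, put*
$$u=\frac{|Z|}{|U|},\qquad v=\frac{|Z\cap W|-r|Z|}{|U|},\qquad \theta_W(Z)=u(1-u)-\frac{(v-\tau)_+^2}{r(1-r)}.$$
*Then $\theta_W$ is submodular, $0\le\theta_W\le1/4$, and $\theta_W(W)\le2\tau$. Adding one element changes $\theta_W$ by at most $3/|U|$. For two elements on the same side of $W$, the second difference is at most $-2/|U|^2$.*

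*Proof.* The second differences of $u(1-u)$ equal $-2/|U|^2$. Adding element $i$ changes $v$ by $s_i/|U|$, where $s_i\in\{1-r,-r\}$. So the second difference of $(v-\tau)_+^2$ for a pair $i,j$ is $s_is_j/|U|^2$ times a number in $[0,2]$. The product $s_is_j$ is positive for pairs on the same side, and equals $-r(1-r)$ otherwise. This gives submodularity and the last claim.

The number $v$ is the covariance of the indicators of $Z$ and $W$. Hence $v^2\le u(1-u)r(1-r)$, which gives $\theta_W\ge0$. Also $v\le r(1-r)$, with equality at $Z=W$. This gives the bounds on $\theta_W(W)$ and on the increments. □

Put $\delta=CT^{-1/p}\le n^{-3/2}$. By taking $c$ small, we may assume that $n/\log T$ exceeds any fixed constant.

In each instance, a set $Y$ is drawn at random and the attacker imitates a feedback function that does not depend on $Y$. The *reference run* is the run of the algorithm against that function, with the same random seed. Its actions are independent of $Y$. It suffices to bound the regret averaged over $Y$. Unused elements do not affect the costs.

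**First instance.** We may assume that $n$ is even. Let $Y$ be a uniformly random half of $[n]$, and put $\tau=\sqrt{\log(4T)/n}\le1/128$.

Let $S$ be the continuously differentiable function that is $0$ on $[0,1/4]$ and $1$ on $[3/4,1]$, with $S''=16$ on $(1/4,1/2)$ and $S''=-16$ on $(1/2,3/4)$. It is $4$-Lipschitz. With $a=2|X\cap Y|/n$ and $b=2|X\setminus Y|/n$, define
$$G_Y(X)=\theta_Y(X)-4\tau\big(S(a)-S(b)\big),\qquad G_0(X)=u(1-u).$$
Here $u=(a+b)/2$ and $v=(a-b)/4$.

The added term has second differences of size at most $256\tau/n^2\le2/n^2$ on same-side pairs, and zero on other pairs. So $G_Y$ is submodular by Lemma A.1. Moreover, $|G_Y|\le1/2$ and $G_Y(Y)\le-2\tau$.

Call $X$ *typical* if $|v|\le\tau$, and *central* if $u\in[1/5,4/5]$. A typical set has the following three properties.

- $|G_Y(X)-G_0(X)|\le64\tau^2$.
- If $X$ is not central, then $S(a)=S(b)$, so $G_Y(X)=G_0(X)$.
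- $G_Y(X)-G_Y(Y)\ge u(1-u)+\tau$.

By Hoeffding's inequality for sampling without replacement, a fixed set is atypical with probability at most $2e^{-2\tau^2n}\le1/(2T)$.

Let $k=\lceil\tau T\rceil\le2\tau T$ and $s=C/(64\tau^2k^{1/p})$. Since $\tau\ge n^{-1/2}$, we have $s\le\delta/\tau^3\le1$. So $f=1/2+sG_Y$ belongs to $\mathcal S$.

The attacker reports $1/2+sG_0(X_t)$ if $X_t$ is typical and fewer than $k$ central sets were played before. Otherwise it reports the truth. It alters at most $k$ observations, each by at most $64\tau^2s$, so it respects the budget.

With probability at least $1/2$, every set in the reference run is typical. The true run then agrees with the reference run up to and including the $k$-th central play, or until round $T$ if there is no such play. In the first case the regret is at least $4sk/25$. In the second it is at least $s\tau T$. The regret is never negative, so
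$$R_T\gtrsim s\tau T\gtrsim\tau^{-1-1/p}\,CT^{1-1/p}\gtrsim\Big(\frac n{\log T}\Big)^{\frac12+\frac1{2p}}CT^{1-1/p}.$$

**Second instance.** Let $L=\lfloor c_1(n/\log T)^{1/3}\rfloor\ge2$ for a small constant $c_1$, and put $\tau=1/(64L)$. Let $m$ be the largest multiple of $4L$ with $m(L+1)\le n$. For small $c_1$,
$$60L^3\le n,\qquad T(L+1)e^{-2\tau^2m}\le1/2.\tag{20}$$

The ground set is $[m]\times\{0,\dots,L\}$. A set $X$ has levels $X^0,\dots,X^L\subseteq[m]$, with densities $x_j=|X^j|/m$. Call $X$ *closed* if $X^0\supseteq\dots\supseteq X^L$, and let $\operatorname{cl}X$ be the smallest closed superset of $X$.

Draw a uniformly random ordering of $[m]$. Let $Y^j$ consist of its first $\rho_jm$ elements, where $\rho_j=3/4-j/(2L)$. Then $Y$ is closed.

For $1\le j\le L$, apply Lemma A.1 to the union of levels $j-1$ and $j$, with $W$ the corresponding part of $Y$. Write $\theta_j,u_j,v_j,r_j$ for the resulting quantities. Thus $u_j=(x_{j-1}+x_j)/2$ and $r_j(1-r_j)\ge3/16$. Define
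$$F_Y(X)=\sum_{j=1}^L\theta_j+\tfrac3{16}(1-x_0+x_L),\qquad F_0(X)=\sum_{j=1}^Lu_j(1-u_j)+\tfrac3{16}(1-x_0+x_L).$$

We use the standard extension from closed sets to all sets (cf. Schrijver, 2000):
$$G_Y(X)=F_Y(\operatorname{cl}X)+\frac4m\,|\operatorname{cl}X\setminus X|.$$
Define $G_0$ from $F_0$ in the same way.

By Lemma A.1, $F_Y+\frac4m|\cdot|$ is monotone and submodular. Also
$$\operatorname{cl}(X\cup X')=\operatorname{cl}X\cup\operatorname{cl}X',\qquad \operatorname{cl}(X\cap X')\subseteq\operatorname{cl}X\cap\operatorname{cl}X'.$$
So composing that function with $\operatorname{cl}$ preserves submodularity. Subtracting $\frac4m|X|$ shows that $G_Y$ is submodular. Both $G_Y$ and $G_0$ take values in $[0,5L]$.

The hidden set satisfies
$$G_Y(Y)\le2\tau L+\tfrac3{32}=\tfrac18.$$

In contrast, $F_0\ge3/16$ on closed sets, and hence $G_0\ge3/16$ everywhere. This is clear if some $u_j$ lies in $[1/4,3/4]$. Otherwise, since consecutive $u_j$ differ by at most $1/2$, they are all below $1/4$ or all above $3/4$. In the first case, $u_1(1-u_1)\ge3x_0/8$. In the second, $u_L(1-u_L)\ge3(1-x_L)/8$. Either inequality gives the claim.

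Now call $X$ *typical* if $Z=\operatorname{cl}X$ satisfies $|Z^j\cap Y^j|\le\rho_j|Z^j|+\tau m$ for all $j$. Evaluating $v_j$ and $x_j$ at such a $Z$ gives
$$v_j\le\frac{x_{j-1}-x_j}{8L}+\tau.$$
The differences $x_{j-1}-x_j$ are nonnegative and sum to at most one. Hence, on typical sets,
$$0\le G_0(X)-G_Y(X)\le\frac{16}3\sum_{j=1}^L\Big(\frac{x_{j-1}-x_j}{8L}\Big)^2\le\frac1{12L^2}.$$
In particular, a typical set has
$$G_Y(X)-G_Y(Y)\ge\tfrac3{16}-\tfrac1{48}-\tfrac18=\tfrac1{24}.$$

Let $s=12L^2\delta$ and $f=sG_Y$. By (20), $5Ls\le n\delta\le1$, so $f\in\mathcal S$. The attacker reports $sG_0$ on typical sets and the truth elsewhere. Then $c_t\le\delta$ in every round, so it respects the budget.

By Hoeffding's inequality and (20), every set in the reference run is typical with probability at least $1/2$. On that event, the true run coincides with the reference run. Therefore
$$R_T\ge\frac{sT}{48}=\frac{L^2\delta T}4\gtrsim\Big(\frac n{\log T}\Big)^{2/3}CT^{1-1/p}.$$

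The first instance proves the theorem for $p\le3$, and the second proves it for $p\ge3$. □
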